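# Minimizing Misclassification Cost in Time Polynomial in the Cost Ratio: An Approximation Scheme for Linear Rules with Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

A missed hospital infection can cost a thousand times more than an unnecessary preventive measure. The resulting misclassification cost is non-convex, and Sanabria and Yao 2019 asked for algorithms that get past its local minima. We give one for linear rules when the $d$ features are standard Gaussian; the outcome may depend on the features arbitrarily. Let the two costs be $1$ and $\kappa\ge1$. With probability at least $0.9$, the algorithm returns a single linear rule that costs at most $1+\delta$ times the global minimum over linear rules, plus $\epsilon$. Its expected running time is $d^{\tilde O(1/\delta^2)}(\kappa/\epsilon)^{\mathrm{poly}(1/\delta)}$, which is polynomial in the cost ratio for every fixed $\delta$. The exponent of $d$ matches the known statistical query lower bound up to logarithmic factors. The algorithm is a random walk whose moves come from a convex program. The same method finds a polynomial-size list containing a near-optimal first layer for Lipschitz networks. That result holds at fixed width, weight norm and additive accuracy, when both classes have polynomially bounded densities relative to the Gaussian.

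**Keywords:** Cost Sensitive Learning, Agnostic Learning, Approximation Schemes, Stein's Method, Rare Events.

## 1 Introduction

Sanabria and Yao 2019 study which patients should receive a preventive measure against infection on admission to a hospital. Their objective charges $K_0$ for a false alarm and $K_1$ for a missed infection. They minimize a weighted cross-entropy and then run gradient descent on a smoothed version of the true cost. This gives an interpretable linear rule, with no guarantee of global optimality. The first question they leave open is how to reach the global minimum efficiently.

Some assumption on the features is needed, since the distribution-free problem is NP-hard to approximate even with equal costs (Guruswami and Raghavendra 2009). We work in the standard benchmark setting: Gaussian features and arbitrary outcomes.

### 1.1 What the Economics Requires

Three aspects of the application determine what a useful guarantee looks like.

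- *The cost ratio is large.* The figures in Sanabria and Yao 2019 give $K_1/K_0\approx38$ for urinary tract infections and more than $1{,}300$ for bloodstream infections. The ratio should enter neither the approximation factor nor the exponent of the running time.
- *The savings are moderate.* Their rules cost about 17% less than the better of treating everyone and treating no one. A factor-two approximation could lose all of this.
- *The rule should be interpretable.* The output should be one linear score and one threshold. Such an algorithm is called *proper*.

### 1.2 Earlier Work

For Gaussian features and equal costs, polynomial regression attains any fixed additive error in polynomial time (Kalai et al. 2008). Proper algorithms are given by Diakonikolas et al. 2021a and Tikhonov and Vasilyan 2026. Constant-factor approximations are due to Awasthi et al. 2017 for rules through the origin, and to Diakonikolas et al. 2018, 2022b in general. A factor $1+\delta$ for rules through the origin was obtained by Daniely 2015 and made proper by Diakonikolas et al. 2021a. Section 5.4 of the preprint arXiv:2612.46328 gives a proper scheme for arbitrary thresholds.

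These results do not scale to a large cost ratio $\kappa$. Ignoring the costs can lose a factor of order $\kappa$. Resampling the classes destroys the Gaussian marginal. Randomizing the labels preserves the marginal but shrinks cost differences by a factor of order $\kappa$, which puts $\kappa$ in the exponent of $d$.

The limit in which one kind of error is forbidden is *reliable learning* (Kalai et al. 2012; see Diakonikolas et al. 2026 for multi-index models). There the competing rule makes no errors of the expensive kind. The algorithm closest to ours is the reliable learner of Diakonikolas et al. 2024. It conditions on one label, extracts a direction from moment tensors, and runs a restarted random walk. For a fixed threshold its running time is quasi-polynomial in the inverse accuracy. Related walks appear in Diakonikolas et al. 2019, 2022a.

### 1.3 Paper Outline and Contributions

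Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves the main result, Theorem 1: with Gaussian features, a linear rule within a factor $1+\delta$ of optimal, up to an additive $\epsilon$, can be found in time polynomial in $d$, $\kappa$ and $1/\epsilon$ for fixed $\delta$. We know of no earlier proper algorithm with this guarantee. Statistical query algorithms need complexity $d^{\Omega(1/\delta^2)}$ even when $\kappa=1$ (Diakonikolas et al. 2021b), which is evidence that our exponent of $d$ is nearly optimal. Section 5 treats networks with several scores, and Section 6 concludes.

The main new device is the search direction. The patients who matter may form a fraction $1/\kappa$ of the population. Their degree-$k$ Hermite moment tensors can then have norm of order $(\log\kappa)^{k/2}$, which is the source of quasi-polynomial running times. We instead compute a random vector whose squared length is $O(\log\kappa)$ for every fixed $k$, and which correlates with every direction in which those patients look non-Gaussian.

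The construction uses the integration by parts behind score matching (Hyvärinen 2005) and a standard gradient estimate for Gaussian smoothing. Its analysis uses the characteristic-function form of Stein's method (Tikhomirov 1980). The idea of replacing an uninformative coordinate by fresh Gaussian noise comes from Diakonikolas et al. 2021a.

## 2 The Mis-classification Problem

We observe i.i.d. copies of $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $d\ge2$ and $Y=1$ denotes infection. Let $\pi_y:=\mathsf P(Y=y)$. A rule $h:\mathbb R^d\to[0,1]$ gives the probability of treatment. Its cost is

$$\mathcal C(h):=K_0\,\mathrm{FP}(h)+K_1\,\mathrm{FN}(h),\qquad \mathrm{FP}(h):=\mathsf E[(1-Y)h(X)],\quad \mathrm{FN}(h):=\mathsf E[Y(1-h(X))].$$

A *linear rule* is $h_{w,t}(x)=\mathbf 1\{w\cdot x\ge t\}$ with $|w|=1$ and $t\in[-\infty,\infty]$. These include all thresholded logistic models and the two constant rules.

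Until Section 5 we assume $X\sim\gamma:=N(0,I_d)$, and nothing about the law of $Y$ given $X$. By compactness, some linear rule $h^*=h_{w^*,t}$ attains the least cost $\mathcal C^*$ among linear rules. After exchanging labels and rescaling, we may take $K_0=1$ and $K_1=\kappa\ge1$. Then $\mathcal C^*\le1$, and

$$\mathcal C(h)=\mathsf Eh-\pi_1+(1+\kappa)\,\mathrm{FN}(h).\tag{1}$$

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_k$ for the $L^k$ norm. The letters $G,G'$ denote standard normal variables or vectors, independent of everything else. Real arithmetic and random draws have unit cost.

## 3 Algorithms and Solutions

### 3.1 Solving for the Threshold

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that an empirical distribution function based on $n$ points has uniform error above $u$ with probability at most $2e^{-2nu^2}$. We apply it to the variable that equals $S=w\cdot X$ when $Y=y$ and $+\infty$ otherwise. It has two uses.

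First, take a list $\mathcal L$ of directions and $O(\kappa^2\epsilon^{-2}\log(2|\mathcal L|))$ fresh patients. Minimize the empirical cost over all $w\in\pm\mathcal L$ and all thresholds. With probability at least $0.99$, the result is within $\epsilon$ of the best such rule. So it suffices to produce a list containing one good direction.

Second, given a mass $m$ and an integer $N$, we can divide the lowest-scoring patients of label $y$ into *bins*. These are given by cut points $-\infty=c_0<c_1<\dots<c_J$, with $J\le N$, such that

$$m\le\mathsf P(Y=y,\ c_{j-1}<S\le c_j)\le2m\quad(1\le j\le J),\qquad \mathsf P(Y=y,\ S>c_J)\le2m\ \text{ if }J<N.\tag{2}$$

Draw $O(m^{-2})$ patients, so that the uniform error is at most $m/8$ with probability at least $1/2$. Cut each time the label-$y$ patients accumulate an empirical mass between $5m/4$ and $3m/2$. Stop after $N$ cuts or when they run out. Then (2) holds with probability at least $1/2$.

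### 3.2 A Convex Program for the Drift

Let $Q$ be a distribution on $\mathbb R^d$ with density $q\le M$ relative to $\gamma$. Fix $\sigma\in(0,1/2]$ and an even integer $k$ larger than a suitable absolute constant. Put

$$\rho=\sqrt{1-\sigma^2},\qquad B^2=4\sigma^{-2}\big(k+\log(2M/\sigma)\big),\qquad n=\big\lceil8e^{2k}M(d+1)^k(B^2+k+d)\big\rceil .$$

Draw $x_1,\dots,x_n$ independently from the law $Q'$ of $\rho X+\sigma G$, where $X\sim Q$. Let $H_\alpha$ be the orthonormal Hermite polynomials. Solve the convex quadratic problem

$$\min_{|\xi_1|,\dots,|\xi_n|\le B}\ \sum_{|\alpha|<k}\Big|\frac1n\sum_{i=1}^n\big[(\xi_i-x_i)H_\alpha(x_i)+\nabla H_\alpha(x_i)\big]\Big|^2\tag{3}$$

to additive accuracy $e^{-2k}/2$. Projected gradient descent does this in expected time polynomial in $n$. Choose an index $I$ uniformly and set $(X',\xi):=(x_I,\xi_I)$. We call $\xi$ the *drift* of $Q$. Note that $X'\sim Q'$ exactly, and that $B$ does not depend on $d$.

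We claim that for every unit vector $v$ and every polynomial $f$ of degree less than $k$, the variables $Z=v\cdot X'$ and $\Xi=v\cdot\xi$ satisfy

$$\big|\mathsf E[(\Xi-Z)f(Z)+f'(Z)]\big|\le e^{-k}\|f(G)\|_2.\tag{4}$$

To see this, note that $Q'$ has density $\tilde q(x)=\mathsf E\,q(\rho x+\sigma G)\le M$ relative to $\gamma$. Let $\psi=\nabla\log\tilde q$. Gaussian integration by parts gives

$$\int\big[(\psi-x)H_\alpha+\nabla H_\alpha\big]\tilde q\,d\gamma=0.$$

Moreover $\psi(x)=(\rho/\sigma)a$, where $a$ is the mean of the probability measure $q(\rho x+\sigma g)\gamma(dg)/\tilde q(x)$. That measure has density at most $M/\tilde q(x)$. Jensen's inequality applied to $e^{a\cdot g}$ therefore gives $e^{|a|^2}\le Me^{|a|^2/2}/\tilde q(x)$. Hence

$$\tilde q(x)\le Me^{-\sigma^2|\psi(x)|^2/2}.$$

Consider the feasible point $\xi_i=\bar\psi(x_i)$, where $\bar\psi=\psi\mathbf 1\{|\psi|\le B\}$. Its expected objective is a squared bias plus a variance.

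- Pointwise, $\tilde q\,|\psi-\bar\psi|\le MBe^{-\sigma^2B^2/2}\le e^{-k}/2$. By Bessel's inequality, the squared bias is at most $e^{-2k}/4$.
- We have $x_jH_\alpha-\partial_jH_\alpha=\sqrt{\alpha_j+1}\,H_{\alpha+e_j}$ and $\tilde q\le M$. So the variance is at most $2M(d+1)^k(B^2+k+d)/n\le e^{-2k}/4$.

The computed solution thus has expected objective at most $e^{-2k}$. By Jensen's inequality,

$$\sum_{|\alpha|<k}\big|\mathsf E[(\xi-X')H_\alpha(X')+\nabla H_\alpha(X')]\big|^2\le e^{-2k}.$$

Expanding $f(v\cdot x)$ in the $H_\alpha$ and applying Cauchy–Schwarz proves (4), also for complex $f$.

### 3.3 A Two-Step Algorithm

Let $\delta,\epsilon\in(0,1/2]$. Let $C_1\ge1$ be the absolute constant in (9) below, and let $C$ be a sufficiently large absolute constant. Set

$$A=C\sqrt{\log(1/\delta)},\quad \beta=\frac{\delta}{24},\quad N=\Big\lceil\frac{2}{\beta\,\Phi(-2A)}\Big\rceil,\quad \Delta=\frac{\delta}{8C_1A},\quad \sigma=\frac{\Delta}{8\sqrt{\log N}},\quad M=\frac{\kappa}{\beta\epsilon}.$$

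Let $k$ be the least even integer with $k\ge6400\sigma^{-2}\log N$. Thus

$$N=\delta^{-O(1)},\qquad k=O\big(\delta^{-2}\log^3(1/\delta)\big),\qquad B^2\le\delta^{-O(1)}\log(\kappa/\epsilon).$$

**Step 1: ignore the costs.** We use the following result of Diakonikolas et al. 2022b (see also Diakonikolas et al. 2018). For standard Gaussian $X$ and arbitrary $Y$, an algorithm running in time $\mathrm{poly}(d/\epsilon)$ returns, with probability at least $0.99$, a linear rule $h_0$ with

$$\mathsf P(h_0\ne Y)\le C_0\min_{h\text{ linear}}\mathsf P(h\ne Y)+\epsilon,$$

where $C_0\ge1$ is an absolute constant. Let $w_0$ be its direction, chosen arbitrarily if $h_0$ is constant.

**Step 2: walk.** Try all powers of two $\Gamma\in[\epsilon,2]$ and $\hat\theta\in[\delta\epsilon/(2\kappa),1]$, and put $m_y:=\Gamma/K_y$. For each pair, run independent walks from $w_0$; their number and length are fixed in Section 4.4. One move from $w$ is as follows.

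- (a) Choose a label $y$ and a sign uniformly. Form bins of label $y$ along $\pm w$ with $m=\beta m_y$. Choose $j\in\{1,\dots,N\}$ uniformly.
- (b) Draw $2nM$ patients. If bin $j$ exists and receives at least $n$ of them, project the first $n$ onto $w^\perp$ and compute their drift $\xi\in w^\perp$. Otherwise set $\xi=0$.
- (c) Choose a uniform sign, and choose $i\in\mathbb Z$ with probability $2^{-|i|}/3$. With $\mu=\pm2^i\hat\theta/B^2$, replace $w$ by $(w+\mu\xi)/|w+\mu\xi|$.

Finally, apply Section 3.1 to the list of all directions visited.

When (2) holds, the projected features in a bin have density at most $1/(\beta m_y)\le M$ relative to the Gaussian on $w^\perp$. Also, by Markov's inequality, the bin receives $n$ patients with probability at least $1/2$. Conditionally on this event those patients are i.i.d., so Section 3.2 applies.

## 4 Convergence and Rate of Convergence

We show that every suboptimal direction the analysis encounters has a bin whose drift correlates with $w^*$. We then bound the probability that a walk follows these correlations to the end.

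### 4.1 What the Drift Detects

In the setting of Section 3.2, every vector $a$ satisfies

$$\|a\cdot X'\|_k\le\sqrt{2k}\,|a|+\|a\cdot\xi\|_k,\tag{5}$$

$$\big|\mathsf Ee^{\mathrm ia\cdot X'}-e^{-|a|^2/2}\big|\le2\sqrt k\,\|a\cdot\xi\|_k+2^{-k}|a|\qquad\text{if }|a|\le\Omega:=\sqrt k/40.\tag{6}$$

To prove these, fix a unit vector $v$, take $Z$ and $\Xi$ as in (4), and let $s=\|\Xi\|_k$ and $\lambda=\|Z\|_k$. Applying (4) to $f(z)=z^{k-1}$ and using Hölder's inequality gives

$$\lambda^k\le k\lambda^{k-2}+s\lambda^{k-1}+e^{-k}(2k)^{(k-1)/2}.$$

If $\lambda\ge\sqrt{2k}$, dividing by $\lambda^{k-1}$ gives $\lambda\le\sqrt{k/2}+s+1$. This proves (5).

For (6), write $a=\omega v$ and $\chi(\omega)=\mathsf Ee^{\mathrm i\omega Z}$. If $s>1$, the left side is at most $|\omega|(\mathsf E|Z|+1)\le2\sqrt k\,s|\omega|$ by (5).

If $s\le1$, then $\lambda\le2\sqrt k$. Apply (4) to the Taylor polynomial $f$ of $e^{\mathrm i\omega z}$ of degree $k-2$, for which $\|f(G)\|_2\le e^{\Omega\sqrt{2k}}\le e^{k/20}$. By Taylor's theorem and Hölder's inequality, replacing $f$ by $e^{\mathrm i\omega z}$ changes the expectation in (4) by at most

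$$(2\sqrt k+1)\frac{(k/20)^{k-1}}{(k-1)!}+\Omega\,\frac{(k/20)^{k-2}}{(k-2)!}\le70\sqrt k\,(e/20)^k.$$

It follows that $|\chi'(\omega)+\omega\chi(\omega)|\le s+2^{-k}$ for $|\omega|\le\Omega$. Integrating the derivative of $e^{\omega^2/2}\chi(\omega)$ gives $|\chi(\omega)-e^{-\omega^2/2}|\le|\omega|(s+2^{-k})$, which proves (6).

Now use the parameters of Section 3.3. Let $z=v\cdot X$ with $X\sim Q$, and put $\eta_0:=1/(Nk)$ and $p:=\delta/(16C_1)$. We claim that

$$s\le\eta_0\ \Longrightarrow\ Q(z<u)\ge\Phi(u-\Delta)-1/N\quad\text{for all }u,\tag{7}$$

$$Q(z\ge u)\ge p\ \text{ and }\ u\ge A/8\ \Longrightarrow\ s\ge\frac{p\,\eta_0}{4\sqrt k}\,u.\tag{8}$$

For (7), Fourier inversion and (6) bound the Kolmogorov distance between $Z+\sigma G'$ and $G+\sigma G'$ by

$$\frac1\pi\int_0^\infty\big|\chi(\omega)-e^{-\omega^2/2}\big|\,e^{-\sigma^2\omega^2/2}\,\frac{d\omega}\omega\le\Omega\big(2\sqrt k\,\eta_0+2^{-k}\big)+e^{-\sigma^2\Omega^2/2}\le\frac1{2N}.$$

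After division by $\rho$, these two variables have the laws of $z+\sigma'G'$ and $G+\sigma'G'$, where $\sigma'=\sqrt2\sigma/\rho\le2\sigma$. Comparing them at $u-\Delta/2$ gives

$$Q(z<u)\ge\Phi(u-\Delta)-2\Phi\big(-\Delta/(4\sigma)\big)-\frac1{2N}.$$

Since $2\Phi(-\Delta/(4\sigma))\le N^{-2}$, this proves (7).

For (8), note that $\Phi(1-A/8)+1/N<p$, so (7) forces $s>\eta_0$. By Jensen's inequality and (5),

$$pu\le\mathsf E|z|\le2\,\mathsf E|Z|\le2(\sqrt{2k}+s)\le4\sqrt k\,s/\eta_0.$$

### 4.2 The Starting Point

Fix the value of $\Gamma$ with $\mathcal C^*+\epsilon\le\Gamma<2(\mathcal C^*+\epsilon)$. Call $w$ *good* if some linear rule with direction $\pm w$ costs at most $\mathcal C^*+\delta\Gamma$.

If a constant rule achieves this, every direction is good. So assume otherwise. One of the constant rules costs at most $\mathcal C^*+\kappa\Phi(-|t|)$, and hence $\Phi(-|t|)>\delta\epsilon/\kappa$. Define

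$$\bar t:=1+|t|,\qquad \theta_0:=\min\{1/\bar t,\ \Gamma/\varphi(t)\}.$$

Since $1/\bar t\ge\Phi(-|t|)$, we have $\delta\epsilon/\kappa\le\theta_0\le1$. Fix a value of $\hat\theta$ in $[\theta_0/2,\theta_0]$.

Let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $w$ and $w^*$. If $\theta=0$, then $w$ is good. Otherwise orient $w$ so that $w^*=w\cos\theta+v\sin\theta$ with $v$ a unit vector orthogonal to $w$, and put

$$S=w\cdot X,\qquad z=v\cdot X,\qquad o=o(S)=\frac{t-S\cos\theta}{\sin\theta}.$$

Then $h^*=\mathbf 1\{z\ge o\}$, and $o$ is non-increasing in $S$. Call $w$ *admissible* if

$$\min\{\theta,1/\bar t\}\le C_1\theta_0.\tag{9}$$

This property is preserved when $\theta$ decreases.

We check that $w_0$ is admissible when Step 1 succeeds. The least probability with which a possibly randomized function of $S$ can disagree with $h^*$ is $D(\theta)=\mathsf E\,\Phi(-|o|)$. It is non-decreasing in $\theta$, because the score at a larger angle can be simulated, jointly with $w^*\cdot X$, by rescaling and adding independent noise.

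For $\theta\le1/(2\bar t)$, the event $|o|\le1$ is an interval of values of $S$. It has length $2\tan\theta$ and lies within $3/(2\bar t)$ of $t$, where the density is at least a constant times $\varphi(t)$. Hence

$$D(\theta)\ge c\,\varphi(t)\min\{\theta,1/\bar t\}$$

for all $\theta$, with $c>0$ absolute. Since $\mathsf P(h^*\ne Y)\le\mathcal C^*$, Step 1 gives $\mathsf P(h_0\ne h^*)\le(C_0+1)\Gamma$. This proves (9) for $w_0$ with an absolute constant $C_1$.

### 4.3 Suboptimal Directions Have a Drift

Let $\ell=\ell(\theta):=\max\{\theta/\theta_0,\theta_0/\theta\}$. We claim that there is $\eta=\delta^{O(1)}\in(0,1)$ such that, whenever $w$ is admissible and not good, the vector $\xi$ produced by (a) and (b) satisfies

$$\|v\cdot\xi\|_k\ge\eta\,\ell.\tag{10}$$

The factor $\ell$ will let us sum over all angular scales without losing a logarithm.

It suffices to find a label for which every system of bins along $w$ satisfying (2) contains a bin with $s\ge\delta^{O(1)}\ell$. Indeed, the move computes the drift of such a bin with probability at least $1/(16N)$.

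Write $\mathrm{FN}^*=\mathrm{FN}(h^*)\le m_1$. Since $w$ is not good, (1) shows that every mixture $h$ of linear rules with direction $w$ satisfies

$$\mathsf Eh\le\mathsf Eh^*+\delta\Gamma/2\ \Longrightarrow\ \mathrm{FN}(h)>\mathrm{FN}^*+\delta m_1/4.\tag{11}$$

For the linear rule $h_u:=\mathbf 1\{o\le u\}$, this implies

$$\mathsf Eh_u\le\mathsf Eh^*+\delta\Gamma/2\ \Longrightarrow\ \text{some bin of label 1 has }Q(z\ge u)\ge p.\tag{12}$$

To see this, take the lowest-scoring infected patients, of total mass $\mathrm{FN}^*+\delta m_1/4\le2m_1$. By (11), $h_u$ misses all of them. The rule $h^*$ treats a mass at least $\delta m_1/4$ of them, and these have $z\ge o>u$. Since $N\beta>2$, complete bins cover this group except for a mass at most $2\beta m_1\le\delta m_1/8$. So one of those bins has $Q(z\ge u)\ge\delta/16\ge p$.

We will also use the fact that $\varphi(x)\le2\varphi(t)$ when $|x-t|\le1/(2\bar t)$. There are three cases.

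**Small angles: $\theta\le\delta\theta_0/(2A)$.** Take $u=\delta\ell/16\ge A/8$. The threshold of $h_u$ is $(t-u\sin\theta)/\cos\theta$. It differs from $t$ by at most

$$|t|\theta^2+2u\theta\le\theta_0(1/\ell+\delta/8)\le\delta\theta_0/4.$$

Hence $\mathsf Eh_u-\mathsf Eh^*\le\delta\theta_0\varphi(t)/2\le\delta\Gamma/2$. Now (12) and (8) give the required bin.

**Large angles: $\bar t\theta\ge A$.** Here $|t|\ge\bar t/2$, and (9) gives $1/\bar t\le C_1\theta_0$. Take $u=|t|\sin\theta/2$. Then

$$u\ge\bar t\theta/8\ge\max\{A/8,\ \ell/(8C_1)\}.$$

Suppose $t>0$. The threshold of $h_u$ is $t(1-\tfrac12\sin^2\theta)/\cos\theta\ge t$, read as $+\infty$ when $\cos\theta=0$. So (12) and (8) apply again.

Suppose $t<0$. We now use the healthy patients. We have $\Phi(t)\le2\varphi(t)/\bar t\le2C_1\Gamma$, and so $\pi_0\le\mathrm{FP}(h^*)+\Phi(t)\le3C_1\Gamma$. Treating everyone costs $\pi_0$, which exceeds $\mathcal C^*+\delta\Gamma$. Therefore

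$$\mathsf P(Y=0,\ h^*=0)>\delta\Gamma.$$

Given $w^*\cdot X$, the variable $z$ is normal with mean $(w^*\cdot X)\sin\theta$ and variance at most one. This mean is below $-2u$ when $h^*=0$. Hence

$$\mathsf P(h^*=0,\ z>-u)\le\Phi(t)\Phi(-A/8)\le\delta\Gamma/2.$$

So healthy patients of mass at least $\delta\Gamma/2$ have $-z\ge u$. Since $N\beta>3C_1$, the bins of label 0 leave out a mass at most $2\beta\Gamma\le\delta\Gamma/4$. One of them therefore has $Q(-z\ge u)\ge\delta/(12C_1)\ge p$. Apply (8) to $-v$.

**Intermediate angles.** In the remaining case $\bar t\theta<A$, so (9) gives

$$\theta\le C_1A\theta_0,\qquad \theta\varphi(t)\le C_1A\Gamma.\tag{13}$$

Also $\ell\le\max\{2A/\delta,C_1A\}$. It is thus enough to find a bin of label 1 with $s>\eta_0$. Suppose there is none, so that the conclusion of (7) holds in every such bin. We construct a rule that violates (11).

Let $\bar c=c_N$ if $J=N$, and $\bar c=\infty$ otherwise. With $o'=o-\Delta$, consider the randomized rule

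$$h=\mathbf 1\{o'\le G\ \text{ or }\ S>\bar c\}.$$

For each value of $G$ this is, up to a null set, a linear rule with direction $w$.

We first bound its missed infections. Let $F(S)=\Phi(o'(S))$, which is non-increasing, and let $q_j$ be the mass of bin $j$. A patient in bin $j$ with $z<o(c_j)$ is missed by $h^*$. So (7) gives

$$\mathrm{FN}^*\ge\sum_{j\le J}q_j\big(F(c_j)-1/N\big).\tag{14}$$

Using (2), telescoping, and then (14),

$$\mathrm{FN}(h)\le\sum_{j\le J}q_jF(c_{j-1})+2\beta m_1\le\sum_{j\le J}q_jF(c_j)+4\beta m_1\le\mathrm{FN}^*+6\beta m_1=\mathrm{FN}^*+\frac{\delta m_1}4.$$

We next bound the fraction treated. If $J=N$, then (14) gives $F(c_N)\le1/N+1/(N\beta)\le\Phi(-2A)$. So in either case, $S>\bar c$ implies $o'\le-2A$. With $t'=t-\Delta\sin\theta$,

$$\mathsf Eh-\mathsf Eh^*\le\big[\Phi(t)-\Phi(t')\big]+\mathsf P(G<o'\le-2A).$$

Since $|t-t'|\le1/(2\bar t)$, the first term is at most $2\Delta\theta\varphi(t)\le\delta\Gamma/4$ by (13).

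For the second term, note that $|t'|\sin\theta<A$. If $\cos\theta=0$, then $o'=t'$ and the term vanishes. Otherwise we use $\Phi(x)\le\varphi(x)$ for $x\le-1$ and the symmetry of the bivariate normal density:

$$\begin{aligned}\mathsf P(G<o'\le-2A)&\le\tan\theta\int_{-\infty}^{-2A}\varphi(x)\,\varphi\Big(\frac{t'-x\sin\theta}{\cos\theta}\Big)dx\\&=\tan\theta\,\varphi(t')\int_{-\infty}^{-2A}\varphi\Big(\frac{x-t'\sin\theta}{\cos\theta}\Big)dx\\&\le2\theta\varphi(t)\Phi(-A)\ \le\ \delta\Gamma/4.\end{aligned}$$

Thus $\mathsf Eh\le\mathsf Eh^*+\delta\Gamma/2$, which contradicts (11). This completes the proof of (10).

### 4.4 The Walk

We need two elementary facts. First, if $\|\Xi\|_k\ge s>0$, then for some integer $j\ge0$,

$$\mathsf P\big(|\Xi|\ge2^{j-1}s\big)\ge2^{-(j+1)(k+1)}.\tag{15}$$

Otherwise $\mathsf E|\Xi|^k\le(s/2)^k+\sum_{j\ge0}(2^js)^k2^{-(j+1)(k+1)}=2^{1-k}s^k<s^k$.

Second, let $\Psi\ge0$ be a function on the admissible states of a Markov chain. Suppose that each admissible state that is not good has a number $g\ge1$ such that

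$$\mathsf P\big(\text{the next state is admissible and }\Psi\text{ drops by at least }g\big)\ge e^{-\tau g}.\tag{16}$$

Then, from an admissible state, the chain reaches a good state within $\Psi$ moves with probability at least $e^{-\tau\Psi}$. This follows by induction on $\lfloor\Psi\rfloor$, since an admissible state with $\Psi<1$ must be good.

We verify (16) for our walk. Let $w$ be admissible and not good. Put $\Xi=v\cdot\xi$ and $s=\eta\ell$, and take $j$ from (10) and (15). Consider the event

$$|\Xi|\ge2^{j-1}s,\qquad \mu\Xi>0,\qquad \frac{s\sin\theta}{8B^2}\le|\mu|\le\frac{s\sin\theta}{4B^2}.$$

Since $1\le\ell\theta/\theta_0\le\ell^2$, the last condition holds for some $i$ with $\eta/16\le2^i\le\ell^2$. So the event has probability at least

$$2^{-(j+1)(k+1)}\frac{\eta}{96\ell^2}\ge e^{-\tau g},\qquad g:=2^j\ell,\quad \tau:=k+3+\log(96/\eta).$$

On this event $|\mu|B^2\le|\Xi|\sin\theta/2$, and hence $|\mu|B\le1/2$. The new angle $\theta'$ satisfies

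$$\cos\theta'\ge\frac{\cos\theta+\mu\Xi\sin\theta}{\sqrt{1+\mu^2B^2}}\ge\cos\theta-\frac{\mu^2B^2}2+\frac{\mu\Xi\sin\theta}{\sqrt2}\ge\cos\theta+\frac{\mu\Xi\sin\theta}3.$$

So $\theta'<\theta$, and the new state is admissible. Since $\cos\theta'-\cos\theta\le(\theta-\theta')\sin\theta$, we obtain

$$\theta'\le\theta-\frac{\mu\Xi}3\le e^{-\lambda}\theta,\qquad \lambda:=\frac{2^js^2}{96B^2}.$$

Here $\lambda\le1/48$, because both $s$ and $2^{j-1}s$ are at most $B$. Now define

$$\Psi(\theta):=\frac{192B^2}{\eta^2}\int_0^\theta\frac{du}{u\,\ell(u)}\ \le\ T:=\Big\lceil\frac{384B^2}{\eta^2}\Big\rceil.$$

On $[e^{-\lambda}\theta,\theta]$ we have $\ell(u)\le2\ell$. So $\Psi$ drops by at least $(192B^2/\eta^2)\lambda/(2\ell)=g$, which is (16).

In Step 2 we therefore run $\lceil5e^{\tau T}\rceil$ walks of length $T$ for each pair $(\Gamma,\hat\theta)$. Since $\tau T\le\delta^{-O(1)}\log(\kappa/\epsilon)$, the total number of moves is $(\kappa/\epsilon)^{\mathrm{poly}(1/\delta)}$, whatever the dimension. Each move takes expected time polynomial in $nM$.

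If Step 1 succeeds, some walk visits a good direction with probability at least $1-e^{-5}$. Section 3.1 then returns, with probability at least $0.99$, a rule of cost at most

$$\mathcal C^*+\delta\Gamma+\epsilon\le(1+2\delta)\mathcal C^*+2\epsilon.$$

Halving $\delta$ and $\epsilon$ gives part (i) of the theorem below.

We can also control the two errors separately, as in the Neyman–Pearson problem. Run the algorithm with costs $(1-a,a)$ for each $a$ in an $\epsilon$-net of $[\epsilon,1-\epsilon]$. Repeat each run $O(\log(1/\epsilon))$ times and keep all outputs. Changing $a$ by $2\epsilon$ changes any cost by at most $2\epsilon$. So, with probability at least $0.9$, for every $a\in[0,1]$ some output costs at most $1+\delta$ times the optimum, plus $O(\epsilon)$.

Let $h$ be any linear rule. By the separating hyperplane theorem, the convex hull of the outputs' error pairs contains a point lying coordinatewise below $(1+\delta)(\mathrm{FP}(h),\mathrm{FN}(h))+O(\epsilon)$. The hull is a polygon, so this point may be taken on an edge. Rescaling $\epsilon$ gives part (ii). We have proved the following.

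**Theorem 1** *Let $X\sim N(0,I_d)$, let the law of $Y$ given $X$ be arbitrary, and let $\delta,\epsilon\in(0,1/2]$.*

*(i) Let $K_0,K_1>0$ and $\kappa=\max\{K_1/K_0,K_0/K_1\}$. A randomized algorithm returns, with probability at least $0.9$, a linear rule $\hat h$ with*

$$\mathcal C(\hat h)\le(1+\delta)\min_{h\text{ linear}}\mathcal C(h)+\epsilon\min\{K_0,K_1\}.$$

*Its sample size and expected running time are at most*

$$d^{\,O(\delta^{-2}\log^3(1/\delta))}\,(\kappa/\epsilon)^{\mathrm{poly}(1/\delta)}.$$

*(ii) In expected time $d^{\,O(\delta^{-2}\log^3(1/\delta))}\epsilon^{-\mathrm{poly}(1/\delta)}$, one can compute a list of linear rules with the following property, with probability at least $0.9$. For every linear rule $h$, some mixture $\hat h$ of two listed rules satisfies*

$$\mathrm{FP}(\hat h)\le(1+\delta)\mathrm{FP}(h)+\epsilon\qquad\text{and}\qquad \mathrm{FN}(\hat h)\le(1+\delta)\mathrm{FN}(h)+\epsilon.$$

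## 5 Neural Networks

Sanabria and Yao 2019 also train networks on their smoothed objective. Such a rule has the form $f(Wx)$. Here $W\in\mathbb R^{r\times d}$ is the first layer, and $f:\mathbb R^r\to[0,1]$ is a Lipschitz function representing the biases, the later layers and the smoothed threshold. By rescaling $W$ we may take $f$ to be 1-Lipschitz. We now use the drift to search for $W$.

We no longer assume that $X$ is Gaussian. We assume only that we can sample the class-conditional laws $P_0$ and $P_1$, and that both have density at most $\Lambda\ge2$ relative to $\gamma$. Gaussian features satisfy this with $\Lambda=1/\min\{\pi_0,\pi_1\}$. Fix $W$ with Frobenius norm $\|W\|_F\le L$. Constants in this section may depend on $r$, $L$ and $\delta$, and the parameters of the drift are chosen afresh.

For two random vectors, let $\mathrm{dist}$ be the largest difference between their expectations over 1-Lipschitz functions with values in $[0,1]$. For a matrix $U$, put $R=W-U$. Call $U$ *admissible* if $\|R\|_F\le L$, and *good* if

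$$\mathrm{dist}(WX,\ UX+RG)\le\delta\quad\text{both for }X\sim P_0\text{ and for }X\sim P_1.\tag{17}$$

Partition $\mathbb R^r$ into cubes of diameter $\delta/8$, and start at $U=0$. In one move, choose $y$ uniformly, draw a patient from $P_y$, and find the cube containing that patient's scores $UX$. Let $Q$ be $P_y$ conditioned on this cube. Compute its drift $\xi\in\mathbb R^d$ from $2nM$ draws of $P_y$, as in (b) but without projecting. Add $\pm\mu\xi$, with a uniform sign, to a uniformly chosen row of $U$.

Let $U$ be admissible, so that $\|U\|_F\le2L$. Each coordinate of $UX$ exceeds $u$ in absolute value with $P_y$-probability at most $2\Lambda e^{-u^2/(8L^2)}$. So $O((\log\Lambda)^{r/2})$ cubes hold all but $\delta/16$ of the mass. For a suitable $M=O(\Lambda(\log\Lambda)^{r/2})$, cubes of mass at least $\Lambda/M$ then hold all but $\delta/8$. Call these cubes *heavy*. For each of them, $Q$ has density at most $M$.

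Suppose (17) fails for label $y$. Replacing $UX$ by the center of its cube changes each of the two expectations by at most $\delta/8$. Hence the heavy cubes on which

$$\mathrm{dist}(RX,RG)\ge\delta/2\qquad(X\sim Q)\tag{18}$$

have total mass at least $\delta/8$.

We claim that, for suitable constants $k,\eta_1,\sigma$, inequality (18) forces $\|R_i\cdot\xi\|_k\ge\eta_1$ for some row $R_i$. The covariance matrix of $RG$ ranges over a compact set. By Lévy's continuity theorem, there is therefore a constant $\Omega_0\ge1$ with the following property: any random vector whose characteristic function is within $1/\Omega_0$ of that of $RG$ on $\{|\omega|\le\Omega_0\}$ is at distance less than $\delta/4$ from $RG$.

Choose $k$ with $\sqrt k/40\ge\Omega_0L$ and $2^{-k}\Omega_0L\le1/(2\Omega_0)$, and put $\eta_1=1/(4\sqrt{kr}\,\Omega_0^2)$. If every row had $\|R_i\cdot\xi\|_k<\eta_1$, then (6) with $a=R^\top\omega$ would give $\mathrm{dist}(RX',RG)<\delta/4$. Also, by (5) and Jensen's inequality,

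$$\mathrm{dist}(RX,RX')\le(1-\rho)\mathsf E|RX|+\sigma L\le2(1-\rho)\,r(\sqrt{2k}\,L+1)+\sigma L.$$

This is below $\delta/4$ for a small constant $\sigma$. Together the two bounds contradict (18), which proves the claim.

Consequently, when $U$ is admissible and not good, the variable $\Xi=\pm R_i\cdot\xi$ of a full move has $\|\Xi\|_k\ge s:=\eta_1\delta/(32r)$. Take $\mu=s/(2B^2)$. When $\Xi\ge2^{j-1}s$, the quantity $\|R\|_F^2$ drops by

$$2\mu\Xi-\mu^2|\xi|^2\ge\frac{2^js^2}{4B^2}.$$

By (15), condition (16) holds with $\Psi=4B^2\|R\|_F^2/s^2$, $g=2^j$ and $\tau=k+2$. Initially $\Psi=O(\log\Lambda)$. So $\Lambda^{O(1)}$ walks of length $O(\log\Lambda)$ visit a good $U$ with probability at least $0.9$.

Finally, (17) bounds the average cost of the rule $f(Ux+b)$ over the random bias $b=RG$. Some fixed $b$ does at least as well. This proves our second result.

**Theorem 2** *Fix $r$, $L$ and $\delta\in(0,1/2]$. Suppose the laws of $X$ given $Y=0$ and given $Y=1$ can be sampled and have densities at most a known $\Lambda\ge2$ relative to $N(0,I_d)$. In expected time $(d\Lambda)^{O(1)}$, a randomized algorithm outputs $\Lambda^{O(1)}$ matrices in $\mathbb R^{r\times d}$, where the exponents depend only on $r,L,\delta$. For each $W$ with $\|W\|_F\le L$, with probability at least $0.9$, one of these matrices $U$ has the following property. For every 1-Lipschitz $f:\mathbb R^r\to[0,1]$ and all costs $K_0,K_1\ge0$, there is $b\in\mathbb R^r$ such that*

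$$\mathcal C\big(x\mapsto f(Ux+b)\big)\le\mathcal C\big(x\mapsto f(Wx)\big)+\delta\,(K_0\pi_0+K_1\pi_1).$$

For each listed matrix, what remains is to fit $f$ and $b$ to $r$-dimensional data. The error term is $\delta$ times the sum of the costs of the two constant rules.

## 6 Concluding Remarks

With Gaussian features, the best linear rule can be approximated within any fixed factor, up to a small additive error, in time polynomial in the cost ratio. The reason is that a subgroup of mass $1/\kappa$ has a drift of squared length $O(\log\kappa)$ at fixed accuracy. A walk then needs only $O(\log\kappa)$ bits of luck to succeed.

The result has two limitations. It does not cover the discrete features found in hospital records. Its exponents are also large, so it establishes polynomial-time solvability and is not a practical replacement for gradient descent; we report no experiments. It remains open whether the exponent of $\kappa$ can be made independent of $\delta$, and whether a similar drift can be computed for discrete product distributions.
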